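# Augmented Lagrangian methods with a rough proximal anchor for state-constrained optimal control problems with non-convex control cost

Claude

*Autonomous unpublished manuscript*

**Abstract** We study control problems with pointwise state constraints and an arbitrary bounded, lower semicontinuous control cost on a compact subset of $\mathbb R$. Examples are bounded integer controls and $L^p$-costs with $p\in[0,1)$. We construct one explicit continuous function $\theta$ such that the non-convex proximal problem centered at $\theta$ has quadratic growth in $L^1$ under every linear perturbation from $W^{1,1}$. This yields an augmented Lagrangian method that accesses the cost only through its values and its prox-operator. We analyze it for monotone semilinear elliptic equations in two and three dimensions under Slater's condition. For each fixed $\gamma$, the problem with the additional term $\frac1{2\gamma}\|u-\theta\|_{L^2}^2$ is solvable, and all weak limit points of the iterates are strong limit points, are feasible, and satisfy its Pontryagin maximum principle. If $\gamma\to\infty$, weak limit points are feasible and satisfy the maximum principle of the convexified original problem. For the Poisson equation the limit is globally optimal, and an accelerated variant reaches accuracy $\epsilon$ in the objective and in the $L^1$-norm of the constraint violation with $O(\epsilon^{-1}|\log\epsilon|^{3/2})$ pde solves. We also treat a penalty method for optimal control of the obstacle problem.

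## 1 Introduction

We consider optimal control problems of the form

$$\min\ f(u)+g(u)\quad\text{subject to}\quad y_u\le\psi \text{ in }\bar\Omega. \tag{1}$$

Here, $y_u$ solves an elliptic equation with control $u$, and $f$ is a tracking functional. The control takes values in a compact set $U\subset\mathbb R$ and has the cost $g(u):=\int_\Omega j(u(\omega))\,d\omega$. Neither $U$ nor $j$ needs to be convex. Typical choices are

- $U=\mathbb Z\cap[u_a,u_b]$ and $j(v)=\frac\alpha2v^2$,
- $U=[u_a,u_b]$ and $j(v)=|v|^p+\frac\alpha2v^2$ with $p\in[0,1)$, where $|0|^0:=0$.

Kanzow and Wachsmuth [12] analyze a non-monotone proximal gradient method for such costs in the absence of state constraints. They propose to extend the finite-dimensional augmented Lagrangian methods of [6, 10], which use proximal gradient steps for the subproblems, to function spaces. As applications they name state constraints and the obstacle problem.

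There are three difficulties. First, $g$ is not weakly lower semicontinuous, so neither (1) nor the subproblems need to have solutions, even if $\alpha>0$. Second, the finite-dimensional theory provides M-stationary points, but every integer-valued control is M-stationary [12, Lemma 9]. Third, weak limits of the iterates need not take values in $U$.

We address all three by moving the center of the proximal term from the current iterate to a fixed, rough function $\theta$, which we call the *anchor*. The iteration reads

$$q_{n+1}=(1-\tau_n)q_n+\tau_n\nabla F(u_n),\qquad u_{n+1}=\operatorname{prox}_{\gamma g}(\theta-\gamma q_{n+1}),$$

where $F$ is the smooth part of the subproblem. Gradients in elliptic control problems belong to $W^{1,1}(\Omega)$, even in the presence of measure-valued multipliers. They are too regular to cancel the oscillations of $\theta$. As a consequence, the non-convex proximal problem behaves like a strongly convex one (Theorem 1).

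We obtain the following results for monotone semilinear equations with $d\in\{2,3\}$ under Slater's condition.

- **Fixed $\gamma$.** Problem (1) with the additional term $\frac1{2\gamma}\|u-\theta\|_{L^2}^2$, which is of size $O(1/\gamma)$, has a solution. The same $\theta$ works for all costs and all data. Weak limit points of the augmented Lagrangian iterates are strong limit points. They are feasible and satisfy the maximum principle of this problem (Theorem 4).
- **$\gamma\to\infty$.** Weak limit points are feasible and satisfy the maximum principle for the convexification of (1) (Theorem 4).
- **Poisson equation.** The whole sequence converges to the global minimizer, in general only weakly and in the convexified sense if $\gamma\to\infty$. Up to logarithms, an accelerated variant needs the same order of pde solves as accelerated penalty methods for convex $g$ (Theorem 5).

Analogous existence and stationarity results hold for the obstacle problem (Theorem 6). All statements concern bounded scalar controls and exact pde solves. Discretization is not studied.

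Augmented Lagrangian methods in function spaces with convex control cost are analyzed in [11, 13]. For non-convex costs without state constraints, we refer to [16, 23] for proximal gradient methods and to [2, 15, 24] for methods that approach the convexified problem. One can also solve the convexified problem and round its solution [9]. This gives weak approximations comparable to ours for $\gamma\to\infty$, but it requires the convex envelope and does not address strong convergence.

Several known ideas enter the construction. For a fixed problem, a generic perturbation restores existence [1], see also [7]. That perturbation depends on the problem, whereas we need one perturbation for all subproblems, with a quantitative estimate. Irregular linear functionals are used in [3] to select extremal solutions of differential inclusions. Lemma 1 is a deterministic relative of results on occupation densities and regularization by noise [4, 8], and the underlying averaging effect is known as dither [27]. Quadratic growth in $L^1$ is usually derived from assumptions on the level sets of the optimal adjoint state, cf. [25]. Here it holds for all adjoint states. Finally, the iteration is a form of dual averaging [14, 17, 26], and its acceleration follows [21]. Theorem 1 is what makes these convex techniques applicable.

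## 2 The anchored proximal gradient method with non-monotone linesearch

**Assumption 1** The set $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $U\subset\mathbb R$ is non-empty and compact, and $j:U\to\mathbb R$ is bounded and lower semicontinuous.

This assumption is in force throughout. Let $\mathcal U$ and $\mathcal U_c$ be the sets of measurable functions on $\Omega$ with values in $U$ and $\operatorname{conv}U$, respectively. The set $\mathcal U_c$ is weakly compact in $L^2(\Omega)$, and on it convergence in $L^1(\Omega)$ and in $L^2(\Omega)$ are equivalent. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$ and $(q,u):=\int_\Omega qu\,d\omega$. We set $g:=+\infty$ outside $\mathcal U$.

**Definition 1** Let $\Lambda(t):=2\operatorname{dist}(t,\mathbb Z)$ and $N_n:=2^{2^n}$. The anchor is the continuous function

$$\theta(\omega):=\sum_{n=1}^\infty2^{-n}\Lambda(N_n\omega_1)\in[0,1].$$

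For $\gamma\in(0,\infty]$ define

$$j_\gamma(\omega,v):=j(v)+\frac1{2\gamma}(v-\theta(\omega))^2,\qquad G_\gamma(u):=\int_\Omega j_\gamma(\omega,u(\omega))\,d\omega,$$

so that $G_\infty=g$. Let $\bar G_\gamma:\mathcal U_c\to\mathbb R$ be defined in the same way with the convex envelope of $j_\gamma(\omega,\cdot)$. This functional is convex and weakly lower semicontinuous, and $\bar G_\gamma\le G_\gamma$ on $\mathcal U$. Uniformly on $\mathcal U$ and $\mathcal U_c$, respectively, we have

$$|G_\gamma-G_{\gamma'}|\le C|\gamma^{-1}-\gamma'^{-1}|,\qquad|\bar G_\gamma-\bar G_{\gamma'}|\le C|\gamma^{-1}-\gamma'^{-1}|. \tag{2}$$

Pointwise minimization shows that for $q\in L^1(\Omega)$

$$\min_{u\in\mathcal U}\ G_\gamma(u)+(q,u)=\min_{u\in\mathcal U_c}\ \bar G_\gamma(u)+(q,u). \tag{3}$$

For finite $\gamma$, the minimizers on the left are given by the pointwise evaluation of $\operatorname{prox}_{\gamma g}(\theta-\gamma q)$.

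The first lemma states that the values of $\theta+z$ cannot concentrate if $z$ is regular.

**Lemma 1** *There is $C>0$, depending only on $\Omega$, such that*

$$\int_\Omega H(\theta+z)\,d\omega\le C\log\big(2+\|z\|_{W^{1,1}}\big)\int_{\mathbb R}H\,dt$$

*for all $z\in W^{1,1}(\Omega)$ and all non-negative, integrable, Lipschitz continuous $H:\mathbb R\to\mathbb R$.*

*Proof* We may assume $\int_{\mathbb R}H\,dt=1$. Put $B:=\|z\|_{W^{1,1}}$. Extend $z$ to a cube $Q\supset\Omega$ with integer vertices such that $\|z\|_{W^{1,1}(Q)}\le CB$.

We replace the terms of $\theta$ one at a time by random variables, as in Lindeberg's method. Let $\xi_1,\xi_2,\dots$ be independent and uniformly distributed on $[0,1]$. Let $\theta_n$ be the $n$-th partial sum of $\theta$, and define

$$H_n(t):=\mathbb E\,H\Big(t+\sum_{l>n}2^{-l}\xi_l\Big),\qquad A_n:=\int_QH_n(\theta_n+z)\,d\omega .$$

Since $H$ is Lipschitz continuous, $A_n\to\int_QH(\theta+z)\,d\omega$. Moreover,

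$$H_n(t)=\int_0^1H_{n+1}(t+2^{-n-1}\xi)\,d\xi=2^{n+1}\int_t^{t+2^{-n-1}}H_{n+1}\,dt'. \tag{4}$$

Each $H_n$ has integral one. Hence (4) gives $0\le H_n\le2^{n+1}$, and then $|H_n'|\le2^{2n+3}$.

On almost every line in $Q$ parallel to the first axis, $x:=\theta_n+z$ is absolutely continuous. Split such a line into period intervals $I$ of $\Lambda(N_{n+1}\,\cdot)$, which have length $1/N_{n+1}$. On $I$, the values of $\Lambda(N_{n+1}\omega_1)$ are uniformly distributed on $[0,1]$. By (4), the integral

$$\int_IH_{n+1}\big(x+2^{-n-1}\Lambda(N_{n+1}\omega_1)\big)-H_n(x)\,d\omega_1$$

vanishes if $x$ is replaced by its value at one point of $I$. So its modulus is at most $C4^n|I|\int_I|\partial_1x|\,d\omega_1$. We sum over the intervals, integrate over the lines, and use $|\partial_1\theta_n|\le2N_n$ and $N_{n+1}=N_n^2$. This gives

$$|A_{n+1}-A_n|\le C4^n\,\frac{N_n+B}{N_n^2}.$$

Let $n_0\ge1$ be minimal with $N_{n_0}\ge2+B$. Then $2^{n_0}\le2\log_2(2+B)$, and

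$$\int_QH(\theta+z)\,d\omega\le A_{n_0}+C\sum_{n\ge n_0}\frac{4^n}{N_n}\le C\log(2+B).\qquad\square$$

**Theorem 1** *There is $C_0>0$, depending only on $\Omega$ and $\operatorname{diam}U$, with the following property. Let $\gamma\in(0,\infty)$ and $\|q\|_{W^{1,1}}\le B$. Then $G_\gamma+(q,\cdot)$ has a unique minimizer $u=:P_\gamma(q)$ in $\mathcal U$, and*

$$\bar G_\gamma(v)+(q,v)\ge G_\gamma(u)+(q,u)+c\,\|v-u\|_1^2\quad\forall v\in\mathcal U_c,\qquad c:=\frac1{C_0\gamma\log(2+\gamma B)}. \tag{5}$$

*Proof* Let $\kappa(v):=\gamma j(v)+\frac12v^2$ on $U$ and $\kappa:=+\infty$ elsewhere. Let $J:=\kappa^*$ be its convex conjugate, and put $x:=\theta-\gamma q$. Then

$$\gamma\big(j_\gamma(\cdot,v)+qv\big)=\kappa(v)-xv+\tfrac12\theta^2 .$$

Thus any minimizer $u$ satisfies $\kappa(u)-xu=-J(x)$ and $u\in\partial J(x)$ almost everywhere.

For $t>0$ set $H(x):=J(x+t)-2J(x)+J(x-t)$. The function $J$ is convex, and its derivative increases from $\min U$ to $\max U$. Hence $H$ is non-negative and Lipschitz continuous with integral $t^2\operatorname{diam}U$.

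Fenchel's inequality at $x\pm t$ yields

$$\kappa^{**}(v)-xv+J(x)\ge\pm t(v-u)-\big[J(x\pm t)-J(x)\mp tu\big].$$

The two brackets are non-negative and add up to $H(x)$. So the left-hand side is at least $t|v-u|-H(x)$. Integration and Lemma 1 give

$$\gamma\big(\bar G_\gamma(v)+(q,v)-G_\gamma(u)-(q,u)\big)\ge t\|v-u\|_1-Mt^2$$

with $M:=C(1+\operatorname{diam}U)\log(2+\gamma B)$. Maximizing over $t$ proves (5), which implies uniqueness. $\square$

The next lemma will be used to pass to the limit in all optimality conditions. Its last part is a special case of Visintin's theorem [22].

**Lemma 2** *Let $\gamma_k\in(0,\infty)$ with $\gamma_k\to\gamma\in(0,\infty]$, and let $q_k,q\in W^{1,1}(\Omega)$ with $q_k\to q$ in $L^1(\Omega)$. Suppose $u_k:=P_{\gamma_k}(q_k)\rightharpoonup\bar u$ in $L^2(\Omega)$. Then it holds:*

1. *$\bar u$ minimizes $\bar G_\gamma+(q,\cdot)$ on $\mathcal U_c$, and $G_{\gamma_k}(u_k)\to\bar G_\gamma(\bar u)$.*
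2. *If $\gamma<\infty$, then $\bar u=P_\gamma(q)\in\mathcal U$, $\bar G_\gamma(\bar u)=G_\gamma(\bar u)$, and $u_k\to\bar u$ in $L^2(\Omega)$.*
3. *Let $\gamma=\infty$, $\bar u\in\mathcal U$, and $g(\bar u)=\bar G_\infty(\bar u)$. If $v\mapsto j(v)+tv$ has at most two minimizers in $U$ for each $t\in\mathbb R$, then $u_k\to\bar u$ in $L^2(\Omega)$.*

*Proof* By (2) and the boundedness of $U$, the sequence $(u_k)$ is minimizing for $G_\gamma+(q,\cdot)$. The first claim follows from (3) and weak lower semicontinuity. The second follows from (5).

For the third, let $A(\omega)$ be the set of minimizers of $j(v)+q(\omega)v$. Then $\bar u(\omega)\in A(\omega)$ almost everywhere. Since $(u_k)$ is minimizing, $\operatorname{dist}(u_k,A)\to0$ in measure. Put $\chi:=1$ where $\bar u=\min A$ and $\chi:=-1$ elsewhere. The negative part of $\chi(u_k-\bar u)$ tends to zero in $L^1(\Omega)$, and $(\chi,u_k-\bar u)\to0$. Hence $\|u_k-\bar u\|_1\to0$. $\square$

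We now fix $\gamma\in(0,\infty)$ and minimize $\Psi:=F+G_\gamma$ over $\mathcal U$.

**Assumption 2** The function $F:L^2(\Omega)\to\mathbb R$ is continuously differentiable. There are $L,B>0$ such that for all $u,v\in\mathcal U_c$

$$\|\nabla F(u)-\nabla F(v)\|_\infty\le L\|u-v\|_1,\qquad\|\nabla F(u)\|_\infty+\|\nabla F(u)\|_{W^{1,1}}\le B.$$

For the rest of this section, $c$ is the constant in (5).

**Corollary 1** *Let Assumption 2 hold, and let $F$ be weakly lower semicontinuous on $\mathcal U_c$. Then $F+\bar G_\gamma$ has a minimizer $u^*$ on $\mathcal U_c$. It satisfies $u^*=P_\gamma(\nabla F(u^*))\in\mathcal U$ and minimizes $\Psi$ on $\mathcal U$.*

*Proof* A minimizer exists by weak compactness. As $\bar G_\gamma$ is convex, it also minimizes $\bar G_\gamma+(\nabla F(u^*),\cdot)$. Now apply (3) and Theorem 1. $\square$

For $v\in\mathcal U$ define the computable quantity

$$D(q;v):=G_\gamma(v)-G_\gamma(P_\gamma(q))+(q,v-P_\gamma(q)).$$

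By Theorem 1, $D(q;v)\ge c\|v-P_\gamma(q)\|_1^2$ if $\|q\|_{W^{1,1}}\le B$. For $q^+=(1-\tau)q+\tau r$ and $u^+=P_\gamma(q^+)$, the definition gives the identity

$$D(q^+;v)=(1-\tau)\big[D(q;v)-D(q;u^+)\big]+\tau\big[G_\gamma(v)-G_\gamma(u^+)+(r,v-u^+)\big]. \tag{6}$$

Algorithm 1 uses the weighted merit function of [5, 12, 28].

**Algorithm 1** Anchored proximal gradient method

1. Choose $\epsilon>0$, $\sigma,\eta\in(0,1)$, and $\tau_{\min}\in(0,1]$. Set $q_0:=0$, $u_0:=P_\gamma(q_0)$, $\Phi_0:=\Psi(u_0)$, and $n:=0$.
2. If $e_n:=\|\nabla F(u_n)-q_n\|_\infty\le\epsilon$, return $(u_n,q_n)$.
3. Choose $\tau\in[\tau_{\min},1]$.
4. Compute $q^+:=(1-\tau)q_n+\tau\nabla F(u_n)$ and $u^+:=P_\gamma(q^+)$.
5. If $\Psi(u^+)>\Phi_n-\frac\sigma\tau D(q^+;u_n)$, halve $\tau$ and go to step 4.
6. Set $(\tau_n,q_{n+1},u_{n+1}):=(\tau,q^+,u^+)$ and $\Phi_{n+1}:=(1-\eta)\Phi_n+\eta\Psi(u^+)$. Increase $n$ and go to step 2.

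**Theorem 2** *Let Assumption 2 hold. Every linesearch terminates with $\tau_n\ge\tau_*:=\min(\tau_{\min},(1-\sigma)c/L)$. Algorithm 1 returns after at most*

$$\frac1{\tau_*\epsilon^2}\Big(B^2+\frac{L^2}{c\sigma\eta}\big(\Psi(u_0)-\inf\Psi\big)\Big)$$

*iterations.*

*Proof* All $q_n$ and $q^+$ are convex combinations of zero and gradients, so their $W^{1,1}$-norm is at most $B$. Identity (6) with $v=u_n$ gives

$$G_\gamma(u^+)-G_\gamma(u_n)+(\nabla F(u_n),u^+-u_n)\le-\tau^{-1}D(q^+;u_n).$$

The Taylor remainder of $F$ is at most $\frac L2\|u^+-u_n\|_1^2\le\frac L{2c}D(q^+;u_n)$. Hence

$$\Psi(u^+)\le\Psi(u_n)-\Big(\frac1\tau-\frac L{2c}\Big)D(q^+;u_n).$$

By induction, $\Psi(u_n)\le\Phi_n$. So the step is accepted if $\tau\le2(1-\sigma)c/L$, which proves the first claim.

Steps 5 and 6 imply

$$\Phi_{n+1}\le\Phi_n-\frac{c\sigma\eta}{\tau_n}\|u_{n+1}-u_n\|_1^2.$$

Moreover, $e_{n+1}\le(1-\tau_n)e_n+L\|u_{n+1}-u_n\|_1$. By convexity of the square,

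$$e_{n+1}^2\le(1-\tau_n)e_n^2+\frac{L^2}{\tau_n}\|u_{n+1}-u_n\|_1^2 .$$

Summing both inequalities gives $\sum_n\tau_ne_n^2\le B^2+\frac{L^2}{c\sigma\eta}(\Psi(u_0)-\inf\Psi)$. $\square$

For convex $F$ the method can be accelerated. Set $\tau:=\min(\frac12,\sqrt{c/L})$ and $x_0:=u_0$. Keep the termination test and replace steps 3–6 by

$$\begin{aligned}\tilde x_n&:=(1-\tau)x_n+\tau u_n,&q_{n+1}&:=(1-\tau)q_n+\tau\nabla F(\tilde x_n),\\u_{n+1}&:=P_\gamma(q_{n+1}),&x_{n+1}&:=(1-\tau)x_n+\tau u_{n+1}.\end{aligned} \tag{7}$$

This variant requires a priori values for $c$ and $L$. The iterates $u_n$ still take values in $U$.

**Theorem 3** *Let Assumption 2 hold with convex $F$. Then $\Psi$ has a unique minimizer $u^*\in\mathcal U$, and the iterates (7) satisfy*

$$\|u_n-u^*\|_1\le R(1-\tau)^{n/2},\qquad e_n\le(B+4LR)(1-\tau)^{n/2}.$$

*Here, $R^2\le C(1+B+\gamma^{-1})/c$, and $C$ depends only on $\Omega$, $U$, and $\sup|j|$.*

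*Proof* Take $u^*$ from Corollary 1 and put $q^*:=\nabla F(u^*)$. Convexity of $F$ and (5) give

$$(F+\bar G_\gamma)(x)\ge\Psi(u^*)+c\|x-u^*\|_1^2\quad\forall x\in\mathcal U_c,$$

which shows uniqueness. It also shows

$$E_n:=(F+\bar G_\gamma)(x_n)-\Psi(u^*)+D(q_n;u^*)\ge c\big(\|x_n-u^*\|_1^2+\|u_n-u^*\|_1^2\big).$$

Let $\ell\le F$ be the linearization of $F$ at $\tilde x_n$. We have $x_{n+1}-\tilde x_n=\tau(u_{n+1}-u_n)$ and $\frac12L\tau^2\le(1-\tau)c$. Therefore

$$F(x_{n+1})\le(1-\tau)F(x_n)+\tau\ell(u_{n+1})+(1-\tau)D(q_n;u_{n+1}).$$

Convexity gives $\bar G_\gamma(x_{n+1})\le(1-\tau)\bar G_\gamma(x_n)+\tau G_\gamma(u_{n+1})$. We add these two inequalities to (6) with $v=u^*$ and use $\ell(u^*)\le F(u^*)$. The result is $E_{n+1}\le(1-\tau)E_n$.

With $R^2:=E_0/c$, both $u_n$ and $\tilde x_n$ are thus within $L^1$-distance $R(1-\tau)^{n/2}$ of $u^*$. Consequently,

$$\|q_{n+1}-q^*\|_\infty\le(1-\tau)\|q_n-q^*\|_\infty+\tau LR(1-\tau)^{n/2}.$$

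Since $\tau\le\frac12$, induction yields $\|q_n-q^*\|_\infty\le(B+3LR)(1-\tau)^{n/2}$. This proves the bound on $e_n$. Finally, $E_0\le C(1+B+\gamma^{-1})$ by the boundedness of $U$ and $j$. $\square$

We end this section with three remarks.

*Remark 1* If $F$ is convex and $e_n\le\epsilon$, then (2) gives $(F+g)(u_n)\le\inf(F+g)+C(\epsilon+\gamma^{-1})$. So the termination test certifies global near-optimality. With $\gamma=1/\epsilon$, method (7) needs $O(\epsilon^{-1/2}|\log\epsilon|^{3/2})$ iterations.

*Remark 2* Theorem 1 fails for every anchor $\theta\in W^{1,1}(\Omega)$. Indeed, for $U=\{0,1\}$, $j=0$, and $q=(\theta-\frac12)/\gamma$, every $v\in\mathcal U$ is a minimizer.

Centering at the current iterate, as in [12], does not give global optimality either. Take the same $U$ and $j$, let $\Omega=(0,1)$, and let $F(u)=(\int_\Omega u\,d\omega-\frac12)^2$. Start from a constant control and break ties independently of $\omega$. Then all iterates are constant for any choice of step-sizes. They have $F=\frac14$, while the minimum is zero.

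*Remark 3* Since $j$ is arbitrary, for fixed $\gamma$ we may replace it by $j(v)-v^2/(2\gamma)$. Up to a constant, the regularization is then the linear term $-\gamma^{-1}(\theta,u)$. For the costs in the introduction with $\alpha>0$, this amounts to replacing $\frac\alpha2\|u\|_2^2$ by $\frac\alpha2\|u-u_d\|_2^2$ with the arbitrarily small continuous function $u_d=\theta/(\alpha\gamma)$.

## 3 Application to constrained optimal control problems

In this section, $d\in\{2,3\}$, $y_d\in L^2(\Omega)$, and $f(u):=\frac12\|y_u-y_d\|_2^2$.

For $0\le m\in L^\infty(\Omega)$, let $S_mr\in H_0^1(\Omega)$ solve $-\Delta z+mz=r$. Fix $s\in(1,\frac d{d-1})$. We use the classical estimates [19, 20]

$$\|S_mr\|_\infty\le C\|r\|_2,\qquad\|S_mr\|_2+\|S_mr\|_{W_0^{1,s}}\le C\|r\|_1, \tag{8}$$

with $C$ independent of $m$. If $m$ and $r$ range over bounded subsets of $L^\infty(\Omega)$, then $S_mr$ is bounded in a Hölder space on $\bar\Omega$.

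**Definition 2** Let $\gamma\in(0,\infty]$ and $q\in L^1(\Omega)$. A control $\bar u\in\mathcal U$ satisfies the *maximum principle* with adjoint state $q$ if

$$\bar u(\omega)\in\operatorname*{argmin}_{v\in U}\ j_\gamma(\omega,v)+q(\omega)v$$

for almost all $\omega$. A control $\bar u\in\mathcal U_c$ satisfies the *convexified maximum principle* if it minimizes $\bar G_\gamma+(q,\cdot)$ on $\mathcal U_c$.

### 3.1 State constraints

Let $y_u\in H_0^1(\Omega)$ solve $-\Delta y+b(y)=u$. For $\gamma\in(0,\infty]$ we consider

$$\min_{u\in\mathcal U}\ f(u)+G_\gamma(u)\quad\text{subject to}\quad y_u\le\psi\text{ in }\bar\Omega. \tag{P$_\gamma$}$$

Problem (P$_\infty$) is (1). The convexified problem is obtained by using $\mathcal U_c$ and $\bar G_\gamma$.

**Assumption 3** The function $b\in C^2(\mathbb R)$ is non-decreasing, and $\psi\in C(\bar\Omega)$. There is $u\in\mathcal U_c$ with $y_u<\psi$ in $\bar\Omega$.

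For $u,v\in\mathcal U_c$ we have $y_u-y_v=S_m(u-v)$ with uniformly bounded $m\ge0$. Hence $\|y_u-y_v\|_2\le C\|u-v\|_1$, and $u\mapsto y_u$ is continuous from $\mathcal U_c$ with the weak topology to $C(\bar\Omega)$. By the comparison principle, the constant control $u_a:=\min U$ satisfies $y_{u_a}<\psi$ in $\bar\Omega$.

We use the safeguarded augmented Lagrangian method, cf. [6, 11].

**Algorithm 2** Augmented Lagrangian method

Choose $w_{\max}\ge0$, $\rho_0\ge1$, positive $\epsilon_k\to0$, and $\gamma_k\in(0,\infty)$ with $\gamma_k\to\gamma\in(0,\infty]$. For $k=0,1,\dots$:

1. Choose a measurable $w_k$ with $0\le w_k\le w_{\max}$, for instance $\min(\lambda_{k-1},w_{\max})$.
2. Apply Algorithm 1 with parameters $\gamma_k$ and $\epsilon_k$ to
$$F_k(u):=f(u)+\frac1{2\rho_k}\big\|(w_k+\rho_k(y_u-\psi))_+\big\|_2^2 .$$
Denote the output by $(u_k,\tilde q_k)$, and put $y_k:=y_{u_k}$.
3. Set $\lambda_k:=(w_k+\rho_k(y_k-\psi))_+$ and $V_k:=\|\max(y_k-\psi,-w_k/\rho_k)\|_1$.
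4. If $k\ge1$ and $V_k\le\frac12V_{k-1}$, choose $\rho_{k+1}\ge\rho_k$. Otherwise, choose $\rho_{k+1}\ge2\rho_k$.

**Theorem 4** *Let Assumption 3 hold. Then Algorithm 2 is well defined, $(\lambda_k)$ is bounded in $L^1(\Omega)$, $V_k\to0$, and $\|(y_k-\psi)_+\|_\infty\to0$. Let $u_k\rightharpoonup_K\bar u$ along a subsequence, and put $\bar y:=y_{\bar u}$. Then it holds:*

1. *$\bar y\le\psi$ and $G_{\gamma_k}(u_k)\to_K\bar G_\gamma(\bar u)$. There are a non-negative measure $\mu$ supported in $\{\bar y=\psi\}$ and $q\in W_0^{1,s}(\Omega)$ with*
$$-\Delta q+b'(\bar y)q=\bar y-y_d+\mu$$
*such that $\bar u$ satisfies the convexified maximum principle with adjoint state $q$.*
2. *If $\gamma<\infty$, then $\bar u\in\mathcal U$, $u_k\to_K\bar u$ in $L^2(\Omega)$, and $\bar u$ satisfies the maximum principle.*

*In addition, (P$_\gamma$) has a solution for every $\gamma<\infty$.*

*Proof* *Well-posedness.* With $\lambda(u):=(w_k+\rho_k(y_u-\psi))_+$, we have

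$$\nabla F_k(u)=S_{b'(y_u)}\big(y_u-y_d+\lambda(u)\big).$$

The difference $\nabla F_k(u)-\nabla F_k(v)$ is the image under $S_{b'(y_u)}$ of

$$y_u-y_v+\lambda(u)-\lambda(v)+\big(b'(y_v)-b'(y_u)\big)\nabla F_k(v).$$

By (8), Assumption 2 holds with $L,B\le C\rho_k$. So step 2 terminates by Theorem 2. With $q_k:=\nabla F_k(u_k)$, its output satisfies

$$u_k=P_{\gamma_k}(\tilde q_k),\qquad\|\tilde q_k-q_k\|_\infty\le\epsilon_k. \tag{9}$$

*Bound on the multipliers.* For $u\in\mathcal U_c$ put $z_u:=S_{b'(y_u)}(u-u_a)\ge0$. The set of pairs $(u,\omega)\in\mathcal U_c\times\bar\Omega$ with $y_u(\omega)\ge\psi(\omega)$ is compact when $\mathcal U_c$ carries the weak topology, and $z_u(\omega)$ is continuous on it. For such a pair, the inequality $y_{u_a}<\psi$ implies $\omega\in\Omega$ and $u\ne u_a$. Thus $z_u(\omega)>0$ by the strong maximum principle for elliptic equations. Hence there is $\delta>0$, independent of $u$, with $z_u\ge\delta$ on $\{y_u\ge\psi\}$.

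Comparing $u_k$ with $u_a$ in (9) gives

$$(y_k-y_d+\lambda_k,z_{u_k})=(q_k,u_k-u_a)\le G_{\gamma_k}(u_a)-G_{\gamma_k}(u_k)+C\epsilon_k\le C.$$

So the integral of $\lambda_k$ over $\{y_k\ge\psi\}$ is bounded. On the complement we have $\lambda_k\le w_{\max}$. Therefore $\|\lambda_k\|_1\le C$.

*Feasibility and complementarity.* It follows that

$$V_k=\rho_k^{-1}\|\lambda_k-w_k\|_1\le C/\rho_k. \tag{10}$$

If $(\rho_k)$ is bounded, then $V_k\le\frac12V_{k-1}$ for all large $k$. So $V_k\to0$ in either case. Since $\|(y_k-\psi)_+\|_1\le V_k$ and $(y_k)$ is precompact in $C(\bar\Omega)$, the violation tends to zero uniformly.

Where $\lambda_k>0$ and $y_k<\psi$, we have $\psi-y_k<w_k/\rho_k$ and $\lambda_k\le w_{\max}$. Hence

$$(\lambda_k,\psi-y_k)\le w_{\max}V_k. \tag{11}$$

*Passage to the limit.* By (8), $(q_k)$ is bounded in $W_0^{1,s}(\Omega)$. Every subsequence of $K$ thus has a further subsequence along which $\lambda_k\rightharpoonup^*\mu$ as measures on $\bar\Omega$, and $q_k\to q$ weakly in $W_0^{1,s}(\Omega)$ and strongly in $L^1(\Omega)$. As $y_k\to_K\bar y$ uniformly, the adjoint equation holds in the limit. Inequality (11) gives $\int(\psi-\bar y)\,d\mu\le0$, so $\mu$ is supported in $\{\bar y=\psi\}$.

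By (9), $\tilde q_k\to q$ in $L^1(\Omega)$, and Lemma 2 yields both claims along the extracted subsequence. The limits of $u_k$ and $G_{\gamma_k}(u_k)$ do not depend on the extraction, so the convergence holds along $K$.

*Existence.* Let $\gamma_k=\gamma<\infty$, $w_k=0$, and $\rho_k=2^k$. By Corollary 1, $F_k+G_\gamma$ has a minimizer $u_k\in\mathcal U$, which satisfies (9) with $\epsilon_k=0$. The preceding arguments used no other property of $u_k$. So a subsequence converges strongly to a feasible $\bar u\in\mathcal U$, with $G_\gamma(u_k)\to G_\gamma(\bar u)$. For every feasible $v$ we have

$$f(u_k)+G_\gamma(u_k)\le F_k(v)+G_\gamma(v)=f(v)+G_\gamma(v).$$

Hence $\bar u$ is optimal. $\square$

### 3.2 The Poisson equation

For $b=0$, the function $f$ is strictly convex, and the convexified problem has a unique solution.

**Theorem 5** *Let Assumption 3 hold with $b=0$, and let $\bar u$ solve the convexification of (P$_\gamma$). Then the whole sequence generated by Algorithm 2 satisfies $u_k\rightharpoonup\bar u$. Moreover, it holds:*

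1. *If $\gamma<\infty$, then $\bar u$ is the unique solution of (P$_\gamma$), and $u_k\to\bar u$ in $L^2(\Omega)$. If $\gamma_k=\gamma$ for all $k$, then*
$$\|u_k-\bar u\|_1^2\le C\big(\epsilon_k+V_k+\|(y_k-\psi)_+\|_\infty\big).$$
2. *If $\gamma=\infty$, then $f(u_k)+g(u_k)$ converges to the infimum $\phi^*$ of (1). If (1) is solvable and $v\mapsto j(v)+tv$ has at most two minimizers in $U$ for each $t$, then $u_k$ converges strongly to the solution of (1).*
3. *Choose $\rho_k=\gamma_k=\epsilon_k^{-1}=2^k$ and use (7) in step 2. For $\epsilon\in(0,\frac12)$, a control $u_k\in\mathcal U$ with*
$$f(u_k)+g(u_k)\le\phi^*+\epsilon,\qquad\|(y_k-\psi)_+\|_1\le\epsilon$$
*is reached after $O(\epsilon^{-1}|\log\epsilon|^{3/2})$ pde solves and prox evaluations in total.*

*Proof* Let $v\in\mathcal U_c$ with $y_v\le\psi$. Convexity of $f$ and (11) give

$$f(v)\ge f(u_k)+(q_k,v-u_k)-(\lambda_k,y_v-y_k)\ge f(u_k)+(q_k,v-u_k)-w_{\max}V_k.$$

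Together with (9) and (3), this shows

$$f(u_k)+G_{\gamma_k}(u_k)\le f(v)+\bar G_{\gamma_k}(v)+C(\epsilon_k+V_k). \tag{12}$$

By Theorem 4 and (2), every weak limit point solves the convexified problem. Hence $u_k\rightharpoonup\bar u$, and $f(u_k)+G_{\gamma_k}(u_k)$ tends to the optimal value of that problem.

Let $\gamma<\infty$. Theorem 4 and Lemma 2 give strong convergence and $\bar u=P_\gamma(q)$, so $\bar u$ is the unique solution of (P$_\gamma$). Passing to the limit in $(q_k,v)=(y_k-y_d+\lambda_k,y_v)$ yields

$$(q,v)=(\bar y-y_d,y_v)+\int y_v\,d\mu\quad\forall v\in L^\infty(\Omega).$$

Thus (5), convexity of $f$, and complementarity imply, with some $c>0$,

$$c\|u_k-\bar u\|_1^2\le(f+G_\gamma)(u_k)-(f+G_\gamma)(\bar u)+\int(y_k-\psi)\,d\mu.$$

Inequality (12) with $v=\bar u$ completes the proof of the first claim.

Let $\gamma=\infty$. Denote by $\phi(\delta)$ the optimal value of the convexified problem with the bound $\psi-\delta$. For small $\delta>0$, the iterates for this bound are eventually feasible for (1), and their values tend to $\phi(\delta)$. Hence $\phi(0)\le\phi^*\le\phi(\delta)$. Convex combinations of $\bar u$ and $u_a$ show $\phi(\delta)\to\phi(0)$ as $\delta\searrow0$. So $\phi^*=\phi(0)$. A solution of (1) must therefore equal $\bar u$ and satisfy $g(\bar u)=\bar G_\infty(\bar u)$. Strong convergence now follows from the third part of Lemma 2.

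For the last claim, (2), (10), and (12) bound both errors by $C2^{-k}$. In the $k$-th subproblem we have $L,B\le C2^k$ and $c^{-1}\le C2^k(k+1)$. By Theorem 3, its solution takes at most $C2^k(k+1)^{3/2}$ iterations. Summing over $k$ proves the bound. $\square$

The condition on the minimizers in the second claim holds for the costs in the introduction if $\alpha>0$. For $\gamma=\infty$, strong convergence cannot hold in general. Take $U=\{0,1\}$, $j=0$, $y_d=y_{1/2}$, and $\psi$ large. Then $\bar u\equiv\frac12$, and (1) has no solution.

### 3.3 The obstacle problem

Let $\psi\in H^1(\Omega)\cap C(\bar\Omega)$ with $\psi\ge0$ on $\partial\Omega$, and put $\mathcal K:=\{v\in H_0^1(\Omega):v\le\psi\}$. Now the state $y_u\in\mathcal K$ is defined by

$$\langle-\Delta y_u-u,v-y_u\rangle\ge0\quad\forall v\in\mathcal K,$$

and we minimize $f+G_\gamma$ over $\mathcal U$.

We use a standard penalization, cf. [18]. For $\rho_k\to\infty$, let $F_k$ be the tracking functional for the equation

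$$-\Delta y+\rho_k(y-\psi)_+^3=u,\qquad y\in H_0^1(\Omega).$$

As in Section 3.1, each $F_k$ is weakly continuous on $\mathcal U_c$ and satisfies Assumption 2. Let $u_k$ be the output of Algorithm 1 for $F_k$, with $\epsilon_k\to0$ and $\gamma_k\to\gamma\in(0,\infty]$.

**Theorem 6** *Let $u_k\rightharpoonup_K\bar u$, $\bar y:=y_{\bar u}$, and $\xi:=\bar u+\Delta\bar y$. There is $q\in H_0^1(\Omega)$ such that $\nu:=\bar y-y_d+\Delta q$ satisfies the C-stationarity conditions*

$$\langle\xi,|q|\rangle=0,\qquad\langle\nu,\chi(\bar y-\psi)\rangle=0,\qquad\langle\nu,\chi q\rangle\ge0\qquad\forall\,0\le\chi\in C_c^\infty(\Omega),$$

*and $\bar u$ satisfies the convexified maximum principle with adjoint state $q$.*

*If $\gamma<\infty$, then $\bar u\in\mathcal U$, $u_k\to_K\bar u$ in $L^2(\Omega)$, and the maximum principle holds. In this case, $f+G_\gamma$ also has a minimizer in $\mathcal U$.*

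*Proof* Let $y_k$ be the penalized state and $\xi_k:=\rho_k(y_k-\psi)_+^3$. Testing the state equation with $y_k-v$ for $v\in\mathcal K$ gives

$$\|\nabla(y_k-v)\|_2^2+\rho_k\|(y_k-\psi)_+\|_4^4\le\langle u_k+\Delta v,y_k-v\rangle.$$

So $(y_k)$ is bounded in $H_0^1(\Omega)$, and its weak limit points lie in $\mathcal K$. Choosing $v$ as such a limit point shows that the convergence is strong and that $\rho_k\|(y_k-\psi)_+\|_4^4\to0$. Since $\langle\xi_k,y_k-v\rangle\ge0$ for all $v\in\mathcal K$, the limit solves the variational inequality. Thus $y_k\to_K\bar y$ in $H_0^1(\Omega)$ and $\xi_k\to_K\xi$ in $H^{-1}(\Omega)$.

The gradient $q_k:=\nabla F_k(u_k)$ solves $-\Delta q_k+m_kq_k=y_k-y_d$ with $m_k:=3\rho_k(y_k-\psi)_+^2$. Hence

$$\|\nabla q_k\|_2^2+(m_k,q_k^2)\le C.$$

Along a subsequence, $q_k\rightharpoonup q$ in $H_0^1(\Omega)$ and $\nu_k:=m_kq_k\rightharpoonup\nu$ in $H^{-1}(\Omega)$. By the Cauchy–Schwarz inequality,

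$$(\xi_k,|q_k|)^2\le\rho_k\|(y_k-\psi)_+\|_4^4\,(m_k,q_k^2)\to0.$$

This gives the first condition. The second follows because $(\nu_k,\chi(y_k-\psi))=3(\xi_k,\chi q_k)$. For the third, we use weak lower semicontinuity of the gradient term in

$$0\le(\nu_k,\chi q_k)=(y_k-y_d,\chi q_k)-(\chi,|\nabla q_k|^2)-(q_k\nabla\chi,\nabla q_k).$$

The claims on $\bar u$ follow from (9) and Lemma 2, as in Theorem 4.

For existence, let $u_k$ be the global minimizers of $F_k+G_\gamma$ from Corollary 1. They satisfy (9), so the above applies to them. The first part of the proof also gives $F_k(v)\to f(v)$ for each $v\in\mathcal U$. Passing to the limit in $F_k(u_k)+G_\gamma(u_k)\le F_k(v)+G_\gamma(v)$ proves optimality of $\bar u$. $\square$
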